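\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\emb}{emb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Detection of Dense Subhypergraphs on the Critical Line:\\ Degree, Treewidth, and Continued Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
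\maketitle

\begin{abstract}
Consider detecting a planted $G^r(n^\gamma,n^{-\alpha})$ subhypergraph in a $G^r(n,n^{-\beta})$ hypergraph, where $\gamma<1/2$. Dhawan, Mao, and Wein proved that a polynomial of some constant degree succeeds if $\alpha<\beta\gamma$, and that degree $n^{o(1)}$ fails if $\alpha>\beta\gamma$. We ask exactly which degree is needed, in particular on the critical line $\alpha=\beta\gamma$. For every $D=n^{o(1)}$ and every $w$ larger than a constant, we determine, up to a constant factor, the threshold density for polynomials of degree $D$ whose monomials have treewidth at most $w$.

This yields the exact minimum degree for every $\alpha<\beta\gamma$. On the critical line, the degree is governed by the continued fraction of $\beta$. Any diverging degree suffices if $\beta$ is rational, while degree $(\log n)^{1/2+o(1)}$ is necessary and sufficient for almost every $\beta$. If $\beta=(\sqrt5-1)/2$ and $\gamma=1/3$, the optimal degree is exactly a Fibonacci number, outside narrow transition ranges of $\log n$. We also give a polynomial-time test that succeeds on the critical line and at any constant fraction of the critical density. The results are new for graphs as well as hypergraphs.
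\end{abstract}

\tableofcontents

\section{Introduction}

The planted dense subgraph problem is a basic example of a statistical task that appears to be computationally hard, and it is the main source of evidence for the hardness of approximating densest $k$-subgraph \cite{BCCFV}. In its $r$-uniform version, we observe a hypergraph on $n$ vertices and must decide which of two models produced it:
\begin{itemize}
\item in the \emph{null model}, each hyperedge appears independently with probability $q=n^{-\beta}$;
\item in the \emph{planted model}, this probability is raised to $p$ inside a hidden random set of about $k=n^\gamma$ vertices.
\end{itemize}
Dhawan, Mao, and Wein \cite{DMW} found the exponent $\alpha$ at which low-degree polynomials stop working when $p=n^{-\alpha}$. For $\gamma\ge1/2$, their test has degree one. For $\gamma<1/2$, which we assume throughout, the boundary is the \emph{log-density threshold} $\alpha=\beta\gamma$. Their test counts a hypergraph whose ratio of vertices to edges lies strictly between $\alpha/\gamma$ and $\beta$. Its degree therefore diverges as $\alpha$ approaches the threshold, and neither of their bounds applies at the threshold itself.

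This raises a question: \emph{what is the smallest degree that detects the planted subhypergraph, and what becomes of it on the critical line?}

The answer is arithmetic. The smallest degree is essentially the smallest denominator of a fraction in an explicit interval around $\beta$. When $\alpha<\beta\gamma$, the length of the interval is proportional to $\beta\gamma-\alpha$. When $\alpha=\beta\gamma$, the interval does not collapse to a point: the number of different hypergraphs with $m$ edges keeps it open to a width of order $\log m/\log n$. Detection is thus possible on the critical line, at a degree determined by the rational approximations of $\beta$.

Our main theorem proves this while also tracking the \emph{treewidth} of the monomials. Once the degree reaches $\log n$, the arithmetic effects disappear and the treewidth alone sets the threshold. Polynomials of logarithmic degree and bounded treewidth then give a polynomial-time test for $p\ge c\,n^{-\beta\gamma}$, for every constant $c>0$.

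\subsection{Relation to prior work}

\paragraph{The log-density threshold.}
Bhaskara, Charikar, Chlamt\'a\v{c}, Feige, and Vijayaraghavan \cite{BCCFV} identified the threshold for graphs. Their caterpillar counts take time $n^{O(1/\Delta)}$ at distance $\Delta$ from it. The matching low-degree lower bound, and the extension to hypergraphs, are due to \cite{DMW}. Fu and Sohn \cite{FS} recently showed that estimation has the same threshold, with a lower bound at degree $n^{\Omega(1)}$. These results concern fixed $\alpha\ne\beta\gamma$ and do not identify the minimum degree. Sharp constants are known for estimation when $\gamma>1/2$ \cite{SW,FS}, where the mechanism is different. To our knowledge, no polynomial-time test with vanishing error was known on the critical line for $\gamma<1/2$.

\paragraph{Low-degree testing.}
Our lower bound uses the idea of \cite{DMW} of conditioning on the absence of overly dense subhypergraphs from the planted part. We use a coupling under which the excluded terms vanish exactly, and we count the other terms up to a constant factor per edge. For planted subgraphs in a background of constant density, Yu, Zadik, and Zhang \cite{YZZ} showed that star counts are optimal among constant-degree polynomials.

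\paragraph{Treewidth and color coding.}
Color coding \cite{AYZ} was applied to signed subgraph counts in \cite{HS,MWXY}, and we use it in the same way. The closest algorithmic work is that of Kunisky and S.~Mao \cite{KM}, who count graphs of bounded treewidth to find planted cliques of size $c\sqrt n$. For cliques, any sufficiently large family of connected graphs gives a successful statistic. In our sparse model, the family must also be balanced and have a precisely tuned density. Graphs of bounded treewidth were enumerated in \cite{BNS}, and Chen and Li \cite{CL} cut tree decompositions into pieces to bound likelihood ratios. We need an enumeration with a prescribed number of edges.

\paragraph{Balanced hypergraphs.}
Balanced graphs and hypergraphs of prescribed density were constructed by Ruci\'nski and Vince \cite{RV} and by Matushkin and Popova \cite{MP}. Large families of balanced graphs were used for graph matching in \cite{BCLSS}. As in \cite{RV} and in the caterpillars of \cite{BCCFV}, we distribute edges as evenly as possible along a backbone. We then complete each edge at random in a window \emph{behind} its position. This produces enough hypergraphs to match the lower bound, keeps the treewidth small, and makes every short piece strictly sparser than the whole.

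\paragraph{Arithmetic of the exponent.}
The distinction between rational and irrational $\beta$ is familiar from the zero-one law of Shelah and Spencer \cite{SS}; see \cite{SJ} for a quantitative study. We are not aware of an earlier testing problem whose optimal degree is determined by Diophantine approximation.

\subsection*{Notation}
We identify a set $S$ of hyperedges with the hypergraph it forms on $V(S)=\bigcup_{e\in S}e$. Its \emph{type} is $(|V(S)|,|S|)$. Its \emph{treewidth} is that of the graph obtained by replacing each hyperedge with a clique. Logarithms are natural and $n$ is sufficiently large. The letters $C,c$ denote positive constants that depend only on $r,\beta,\gamma$ and may change from line to line.

\section{Main results}

Fix $r\ge2$, $0<\beta<r-1$, and $0<\gamma<1/2$. Put
\[
q=n^{-\beta},\qquad k=n^\gamma,\qquad \rho=k/n,\qquad \kappa=r-1-\beta,
\]
and let $p=p_n\in[q,1]$. We observe $Y=(Y_e)\in\{0,1\}^{\binom{[n]}r}$, drawn from one of the following distributions.
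\begin{itemize}
\item Under $\cQ$, the entries are independent with mean $q$.
\item Under $\cP$, a set $Z$ contains each vertex independently with probability $\rho$. Given $Z$, the entries are independent, with mean $p$ if $e\subseteq Z$ and mean $q$ otherwise.
\end{itemize}
Let $\cS_{D,w}$ be the collection of edge sets $S\subseteq\binom{[n]}r$ with $|S|\le D$ and treewidth at most $w$. Let $\R[Y]_{D,w}$ be the span of the monomials $\prod_{e\in S}Y_e$ with $S\in\cS_{D,w}$. Both $D$ and $w$ may depend on $n$. Taking $w=\infty$ gives all polynomials of degree at most $D$.

\begin{definition}[\cite{BEHSWZ}]
For a nonconstant polynomial $f=f_n$, consider the ratio
\[
\frac{|\E_\cP f-\E_\cQ f|}{\sqrt{\max\{\Var_\cP f,\Var_\cQ f\}}}.
\]
We say that $f$ \emph{strongly separates} $\cP$ and $\cQ$ if the ratio tends to infinity, and \emph{weakly separates} them if it is bounded away from zero.
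\end{definition}

Call a pair of positive integers $(\ell,m)$ \emph{admissible} if $\ell\le(r-1)m+1$ and $m\le\binom\ell r$. Every nonempty connected hypergraph has an admissible type. For an admissible pair, write $x=\ell/m$ and $s=\min\{\ell,w\}$, and define
\begin{equation}\label{eq:ab}
a(\ell,m)=s^{1-r}(s/k)^{x},\qquad b(\ell,m)=\sqrt{q\,\rho^{-x}\,a(\ell,m)}.
\end{equation}
Informally, $a$ is the density at which hypergraphs of this type start to appear in the planted part, and $b$ is the density at which their signed count rises above its fluctuations under $\cQ$. Set
\[
p^*(D,w)=\min_{\substack{(\ell,m)\text{ admissible}\\ m\le D}}\max\{a(\ell,m),\,b(\ell,m)\}.
\]

\begin{theorem}\label{thm:main}
There are constants $w_0,c>0$, depending only on $r,\beta,\gamma$, such that the following holds for $1\le D=n^{o(1)}$ and $w_0\le w\le\infty$. Write $p^*=p^*(D,w)$.
\begin{itemize}
\item (Lower bound) If $p/p^*\to0$, no polynomial in $\R[Y]_{D,w}$ weakly separates $\cP$ and $\cQ$. If $p\le cp^*$, or if $D=O(1)$ and $p=O(p^*)$, none strongly separates them.
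\item (Upper bound) If $p/p^*\to\infty$, some polynomial in $\R[Y]_{D,w}$ strongly separates $\cP$ and $\cQ$.
\end{itemize}
\end{theorem}

The first consequence is the exact degree throughout the easy regime of \cite{DMW}.

\begin{corollary}\label{cor:easy}
Let $p=n^{-\alpha}$ with $0<\alpha<\beta\gamma$ fixed, and put $\Delta=\beta\gamma-\alpha$. The minimum degree of a strongly separating polynomial is the least $m$ for which some admissible pair $(\ell,m)$ satisfies
\begin{equation}\label{eq:interval}
\beta-\frac\Delta\gamma<\frac\ell m<\beta+\frac{2\Delta}{1-2\gamma}.
\end{equation}
\end{corollary}

The interval contains $\beta$, so the degree stays bounded as $\Delta\to0$ if and only if $\beta$ is rational. For example, if $r=2$ and $\beta=1/2$, degree $10$ always suffices, whereas the test in \cite{DMW} has degree greater than $\gamma/(2\Delta)$.

To describe the critical line, let $\delta(x)=\max\{\gamma(\beta-x),\,(1-2\gamma)(x-\beta)\}$. For $\theta>0$, define
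\begin{equation}\label{eq:Dtheta}
D_\theta(n)=\min\Big\{m\ge1:\ \delta(\ell/m)\le\theta\kappa\,\frac{\log m}{\log n}\ \text{ for some integer }\ell\Big\}.
\end{equation}
Recall that the \emph{irrationality exponent} of $\beta$ is the supremum of all $\nu$ such that $|\beta-\ell/m|<m^{-\nu}$ for infinitely many fractions $\ell/m$.

\begin{theorem}\label{thm:critical}
Let $p=n^{-\beta\gamma}$.
\begin{enumerate}
\item[(a)] If $\beta$ is rational, strong separation is impossible at constant degree and possible at any degree $D\to\infty$.
\item[(b)] If $\beta$ is irrational, then for every fixed $\eps\in(0,1)$, strong separation is possible at degree $D_{1-\eps}(n)$, and weak separation is impossible at degree $D_{1+\eps}(n)-1$.
\item[(c)] If $\beta$ is irrational with irrationality exponent $\mu\in[2,\infty]$, then for every fixed $\theta>0$,
\[
\liminf_{n\to\infty}\frac{\log D_\theta(n)}{\log\log n}=\frac1\mu,\qquad
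\limsup_{n\to\infty}\frac{\log D_\theta(n)}{\log\log n}=1-\frac1\mu .
\]
If the partial quotients of $\beta$ are bounded, then $D_\theta(n)=\Theta(\sqrt{\log n/\log\log n})$.
\end{enumerate}
\end{theorem}

Almost every $\beta$ has $\mu=2$, as does every algebraic irrational by Roth's theorem. In these cases the optimal degree is $(\log n)^{1/2+o(1)}$. For Liouville numbers it oscillates between $(\log n)^{o(1)}$ and $(\log n)^{1-o(1)}$. The two bounds in part (b) can agree to the last unit.

\begin{corollary}\label{cor:fib}
Let $\beta=(\sqrt5-1)/2$, $\gamma=1/3$, and $p=n^{-\beta\gamma}$. Let $F_j$ be the Fibonacci numbers and put $\lambda_j=3\sqrt5\,\kappa F_j^2\log F_j$. Fix $\eps>0$, and let $n\to\infty$ with $j=j(n)$ satisfying
\[
(1+\eps)\lambda_{j-1}\le\log n\le(1-\eps)\lambda_j .
\]
Then a polynomial of degree $F_j$ strongly separates $\cP$ and $\cQ$, and no polynomial of degree at most $F_j-1$ even weakly separates them.
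\end{corollary}

Finally, the critical line can be reached and crossed in polynomial time.

\begin{theorem}\label{thm:alg}
There is a constant $C$ such that the following holds. Let $w_0\le w=o(\log n)$ and put $p_w=w^{-\kappa(1-\gamma)}n^{-\beta\gamma}$.
\begin{itemize}
\item (Lower bound) If $p\le p_w/C$ and $D=n^{o(1)}$, no polynomial in $\R[Y]_{D,w}$ strongly separates $\cP$ and $\cQ$.
\item (Upper bound) If $p\ge Cp_w$, a randomized algorithm using $n^{O(w)}$ arithmetic operations distinguishes $\cP$ from $\cQ$ with error probability $o(1)$.
\end{itemize}
\end{theorem}

In particular, the whole range $\alpha\le\beta\gamma$ can be handled in time $n^{O(1)}$, with an exponent that does not depend on $\alpha$. As usual, the lower bounds concern separation by polynomials and not arbitrary algorithms.

The two halves of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. The other statements are deduced in Section~\ref{sec:cons}.

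\section{Detection lower bound}\label{sec:lower}

Let $\sigma=\sqrt{q(1-q)}$ and $\phi_S=\prod_{e\in S}(Y_e-q)/\sigma$. The collection $\cS_{D,w}$ is closed under taking subsets, so $\{\phi_S:S\in\cS_{D,w}\}$ is a basis of $\R[Y]_{D,w}$. It is orthonormal under $\cQ$.

We realize $\cP$ as follows. Given $Z$, let $\cC$ contain each $e\subseteq Z$ independently with probability $(p-q)/(1-q)\le p$. Let $Y$ be the union of $\cC$ and an independent sample from $\cQ$.

Call a nonempty connected $S\in\cS_{D,w}$ \emph{rare} if its type has $a\ge b$, and \emph{faint} otherwise. Let $\cE$ be the event that $\cC$ contains no rare set. Define
\[
\Lambda_1=\sum_{S\text{ rare}}\cP(S\subseteq\cC),\qquad
\Lambda_2=\sum_{\varnothing\ne S\in\cS_{D,w}}\big(\E_\cP[\phi_S\one_\cE]\big)^2 .
\]

\begin{proposition}\label{prop:lower}
With $\eps=p/p^*(D,w)$, we have
\[
\Lambda_1\le\sum_{m=1}^D(C\eps)^m,\qquad \log(1+\Lambda_2)\le\sum_{m=1}^D(C\eps^2)^m .
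\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} (lower bound)]
The events $\{S\not\subseteq\cC\}$ are decreasing in the independent variables that define $Z$ and $\cC$, and each has probability at least $1-\rho\ge1/2$. By Harris's inequality,
\[
\cP(\cE)\ge\prod_{S\text{ rare}}\big(1-\cP(S\subseteq\cC)\big)\ge\exp(-2\Lambda_1).
\]
Normalize $f\in\R[Y]_{D,w}$ so that $\E_\cQ f=0$ and $\max\{\Var_\cP f,\Var_\cQ f\}=1$. Expanding $f$ in the basis $(\phi_S)$ and applying Cauchy--Schwarz gives $|\E_\cP[f\one_\cE]|\le\sqrt{\Lambda_2}$. Also, $|\Cov_\cP(f,\one_\cE)|\le\sqrt{\cP(\cE^c)}\le\sqrt{\Lambda_1}$. Therefore
\[
|\E_\cP f|=\frac{|\E_\cP[f\one_\cE]-\Cov_\cP(f,\one_\cE)|}{\cP(\cE)}\le\exp(2\Lambda_1)\big(\sqrt{\Lambda_1}+\sqrt{\Lambda_2}\big).
\]
By Proposition~\ref{prop:lower}, this is $o(1)$ if $\eps\to0$. It is $O(1)$ if $\eps$ is at most a small constant, or if both $D$ and $\eps$ are bounded.
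\end{proof}

\subsection{Counting hypergraphs of small treewidth}

\begin{lemma}\label{lem:count}
The number of connected $S\subseteq\binom{[n]}r$ of type $(\ell,m)$ and treewidth at most $w$ is at most
\[
C^m\,n^\ell\,\min\{\ell,w\}^{(r-1)m-\ell}.
\]
\end{lemma}

\begin{proof}
Since $\ell\le rm$, factors $C^\ell$ can be absorbed into $C^m$. There are at most $(3n/\ell)^\ell$ choices of the vertex set. If $\ell\le w$, there are at most $\binom{\ell^r}m\le(3r\ell^{r-1})^m$ choices of the edges, which proves the bound.

Suppose $\ell>w$. A graph on $\ell$ vertices with treewidth at most $w$ has a nice tree decomposition of width at most $w$ with at most $4\ell$ nodes \cite[Chapter~13]{Kloks}. In such a decomposition the tree is rooted, each node has at most two children, and adjacent bags differ in at most one vertex. Repeatedly cut off a minimal rooted subtree with at least $w$ nodes. Each such subtree has at most $2w-1$ nodes, and fewer than $w$ nodes remain at the end. Merging the bags within each piece gives a tree decomposition with at most $5\ell/w$ bags, each of size at most $3w$. Every hyperedge lies in a bag.

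We encode $S$ using this decomposition. There are at most $C^\ell$ choices of the rooted tree. There are at most $(5\ell/w)^\ell$ ways to specify the highest bag containing each vertex. Going down the tree, a bag is then determined by the subset it inherits from its parent, which gives at most $(2^{3w})^{5\ell/w}$ further choices. Finally, the $m$ edges are chosen among at most $(5\ell/w)(3w)^r$ candidates, in at most $(Cw^{r-1})^m$ ways. The product of these bounds is at most $C^mn^\ell w^{(r-1)m-\ell}$.
\end{proof}

\subsection{Bounding the conditional norm}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
A rare type has $a\ge p^*$. By Lemma~\ref{lem:count} and \eqref{eq:ab}, its contribution to $\Lambda_1$ is at most
\[
C^mn^\ell s^{(r-1)m-\ell}\rho^\ell p^m=(Cp/a)^m\le(C\eps)^m.
\]
For each $m$ there are at most $rm$ types, so the first bound follows.

Given $\cC$, the entries of $Y$ are independent and $\E[Y_e-q\mid\cC]=(1-q)\one\{e\in\cC\}$. The event $\cE$ is determined by $\cC$, so
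\[
\E_\cP[\phi_S\one_\cE]=\Big(\frac{1-q}{q}\Big)^{|S|/2}\cP(S\subseteq\cC,\ \cE).
\]
This is zero if some component of $S$ is rare. In all cases its square is at most $g(S)=\rho^{2|V(S)|}(p^2/q)^{|S|}$. Since $g$ is multiplicative over components,
\[
1+\Lambda_2\le\prod_{S\text{ faint}}(1+g(S))\le\exp\Big(\sum_{S\text{ faint}}g(S)\Big).
\]
A faint type has $b\ge p^*$, and its contribution to the last sum is at most
\[
C^mn^\ell s^{(r-1)m-\ell}\rho^{2\ell}(p^2/q)^m=(Cp^2/b^2)^m\le(C\eps^2)^m .
\]
Summing over types proves the second bound.
\end{proof}

\section{Detection upper bound}\label{sec:upper}

We first choose $w_0$. Uniformly over admissible pairs with $m\le D=n^{o(1)}$, the definition \eqref{eq:ab} gives
\begin{equation}\label{eq:rough}
\max\{a,b\}=n^{-\beta\gamma+\xi(x)+o(1)},\qquad \xi(x)=\max\{\gamma(\beta-x),\,(1/2-\gamma)(x-\beta)\}\ge0.
\end{equation}
Let $\eta=\min\{\beta,\kappa\}/2$ and $K=\lceil2/\beta\rceil$. Fix an admissible pair $(\ell_0,m_0)$ with $\ell_0/m_0$ so close to $\beta$ that $\xi(\ell_0/m_0)<\min\{\xi(\beta-\eta),\xi(\beta+\eta)\}$. Put
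\[
w_0=\max\{rm_0,\ 4r(K+2)\}.
\]
Call an admissible pair \emph{usable} if $\ell\le w_0$ or $|x-\beta|\le\eta$.

\begin{proposition}\label{prop:upper}
There is a constant $C_0\ge1$ with the following property. Let $w\ge w_0$, let $(\ell,m)$ be usable with $m=n^{o(1)}$, and suppose $\eps=\max\{a,b\}/p$ satisfies $C_0\eps\le1/2$. Then the statistic $T\in\R[Y]_{m,w}$ defined in \eqref{eq:T} has $\E_\cQ T=0$, $\E_\cP T=1$, and
\[
\max\{\Var_\cP T,\Var_\cQ T\}=O\big((C_0\eps)^{\ell/s}\big)+o(1).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} (upper bound)]
Let $(\ell,m)$ attain $p^*(D,w)$. If $D<m_0$, then $\ell\le rm_0\le w_0$. If $D\ge m_0$, comparison with $(\ell_0,m_0)$ in \eqref{eq:rough} shows that $|x-\beta|\le\eta$. Thus the pair is usable. Since $\eps=p^*/p\to0$ and $\ell/s\ge1$, Proposition~\ref{prop:upper} gives strong separation.
\end{proof}

\subsection{Balanced hypergraphs}

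A hypergraph with $\ell$ vertices and $m$ edges is \emph{balanced} if $|V(J)|\ge x|J|$ for every set $J$ of its edges, where $x=\ell/m$. In particular, it has no isolated vertices. For a random hypergraph $H$, let $\emb(J)$ be the expected number of injections $V(J)\to V(H)$ that send every edge of $J$ to an edge of $H$.

\begin{proposition}\label{prop:family}
Let $w\ge w_0$ and let $(\ell,m)$ be usable. There is a random $r$-uniform hypergraph $H$ on $\Z_\ell$ with $m$ edges such that:
\begin{enumerate}
\item[(i)] Every outcome is balanced and has a path decomposition of width at most $s$.
\item[(ii)] If $J$ has type $(v,h)$ and $\nu$ components, then $\emb(J)\le C^h(\ell/s)^\nu s^{v-(r-1)h}$.
\item[(iii)] If $\ell>w_0$, then in every outcome, each connected subhypergraph of type $(v,h)$ with $1\le h\le\ell/s$ satisfies $v-xh\ge\min\{1,\kappa/2\}$.
\end{enumerate}
\end{proposition}

The constructions rest on one observation. Suppose $x\le r-1$. Put $u_j=\lfloor jx\rfloor$, and define the \emph{cores}
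\[
B_j=\{u_j,u_j+1,\dots,u_{j+1}\}\subseteq\Z_\ell,\qquad 0\le j<m.
\]
Each has at most $r$ elements. Viewed as paths, the cores partition the edges of the cycle $\Z_\ell$.

Let $e_0,\dots,e_{m-1}$ be any distinct hyperedges with $e_j\supseteq B_j$. Let $e_j$ place on vertex $i\in\{0,\dots,\ell-1\}$ a \emph{load} equal to the length of $[jx,(j+1)x]\cap[i,i+1]$. Each edge distributes a total load of $x$, all within its core, and each vertex receives a total load of $1$. Hence, for every set $J$ of these edges,
\begin{equation}\label{eq:load}
|V(J)|-x|J|=\sum_{i\in V(J)}\big(1-\text{load placed on $i$ by $J$}\big),
\end{equation}
and every summand is nonnegative. So \emph{every} completion of the cores to distinct hyperedges is balanced.

\begin{lemma}\label{lem:exist}
For every admissible pair $(\ell,m)$ there is a balanced $r$-uniform hypergraph with $\ell$ vertices and $m$ edges.
\end{lemma}

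\begin{proof}
If $\ell=(r-1)m+1$, take a loose path. Any $h\ge1$ of its edges span at least $(r-1)h+1\ge xh$ vertices. Otherwise $x\le r-1$ and $\ell>r$. Let $A=\{0,\dots,r-1\}$. If $m\le\ell$, the $u_j$ are distinct, and we take $e_j=u_j+A$.

Suppose $m>\ell$, which forces $\ell\ge r+2$. If $(r,\ell)=(2,4)$, take $K_4$ or $K_4$ minus an edge. In all other cases, $A$ and $A'=\{0,\dots,r-2,r\}$ lie in different orbits of size $\ell$ under translation in $\Z_\ell$. Add other orbits of $r$-sets, one at a time, until the number $m'$ of edges still needed lies in $[\ell,2\ell]$. This is possible because orbits have size at most $\ell$ and $m\le\binom\ell r$. The edges chosen so far form a regular hypergraph, so any vertex set $U$ contains at most $(m-m')|U|/\ell$ of them.

The cores for the pair $(\ell,m')$ are sets $\{i,i+1\}$ and $\{i\}$, and none is repeated, since $\ell/m'\ge1/2$. Complete them to $i+A$ and $i+A'$, respectively. By \eqref{eq:load}, $U$ contains at most $m'|U|/\ell$ of these edges. The union is therefore balanced.
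\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
If $\ell\le w_0$, let $H$ be the fixed hypergraph from Lemma~\ref{lem:exist}. Then $s=\ell$ is bounded, and (i) and (ii) are immediate.

Suppose $\ell>w_0$. Then $x\ge\beta/2$, $r-1-x\ge\kappa/2$, and $s\ge w_0$. Put
\[
t=\Big\lfloor\frac{s}{4(K+2)}\Big\rfloor,\qquad L=(K+2)t,
\]
so that $t\ge r$, $t\ge cs$, and $L\le s/4$. At most $K$ indices $j$ share a value of $u_j$. Let $i_j\in\{1,\dots,K\}$ be the rank of $j$ among these indices. Independently for each $j$, let $R_j$ be a uniformly random subset of size $r-|B_j|$ of the window
\[
\{u_j-i_jt-t,\ \dots,\ u_j-i_jt-1\},
\]
and set $e_j=B_j\cup R_j$. Each edge lies in an arc of $L\le\ell/4$ consecutive residues, which orders its vertices unambiguously.

\emph{Proof of (i).} We check that the set $e_j$ determines $j$. Since $u_j-1\notin e_j$, the top run of consecutive vertices in $e_j$ is $B_j$. If $|B_j|\ge2$, this determines $j$. If $|B_j|=1$, then $R_j$ is nonempty and determines $i_j$, and the pair $(u_j,i_j)$ determines $j$. Thus the edges are distinct, and $H$ is balanced by \eqref{eq:load}. The bags $\{0,\dots,L-1\}\cup\{i,\dots,i+L-1\}$, for $0\le i<\ell$, form a path decomposition of width less than $2L\le s$.

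\emph{Proof of (ii).} Consider an injection $\varphi:V(J)\to\Z_\ell$ that sends each edge $e\in J$ to a possible value of some $e_{j(e)}$, with distinct indices $j(e)$. Its \emph{pattern} records, for each $e\in J$, the ordered list of vertices sent to the core $B_{j(e)}$. There are at most $C^h$ patterns. Fix one, and put $d=\sum_{e\in J}(|B_{j(e)}|-1)$. Each injection with this pattern is an embedding with probability
\begin{equation}\label{eq:prob}
\prod_{e\in J}\binom{t}{r-|B_{j(e)}|}^{-1}\le(r/t)^{(r-1)h-d}.
\end{equation}

Join consecutive vertices in each list. This gives a graph $\Gamma$ on $V(J)$ with $d$ edges, which $\varphi$ embeds in the cycle $\Z_\ell$. Hence $\Gamma$ has $v-d$ components, unless it is the whole cycle, in which case $v=d=\ell$ and it has one component.

Given the pattern, the image of one vertex determines $\varphi$ on its component of $\Gamma$. Within each component of $J$, place the components of $\Gamma$ in an order such that each, after the first, shares an edge of $J$ with an earlier one. The first has at most $\ell$ positions and each later one has at most $2L$. The number of injections with this pattern is therefore at most $2^v\ell^\nu(2L)^{v-d-\nu}$, where the factor $2^v$ covers the case of the whole cycle. Multiplying by \eqref{eq:prob}, and using $v\le rh$ and $t,L=\Theta(s)$, proves (ii).

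\emph{Proof of (iii).} Let $J\subseteq H$ be connected with $h\le\ell/s$ edges. The arcs containing its edges have a connected union of size at most $hL\le\ell/4$. So $J$ has a lowest vertex $u$. If $u$ lies in the core of no edge of $J$, it receives no load from $J$, and \eqref{eq:load} gives $v-xh\ge1$.

Otherwise $u\in B_j$ for some $e_j\in J$. Since $u$ is lowest, $R_j$ is empty and $e_j=B_j=\{u,\dots,u+r-1\}$. This determines $e_j$, so no other edge of $J$ has $u$ in its core. The interior vertices $u+1,\dots,u+r-2$ belong to no other core. Thus the $r-1$ vertices $u,\dots,u+r-2$ receive a total load of at most $x$ from $J$. By \eqref{eq:load}, $v-xh\ge r-1-x\ge\kappa/2$.
\end{proof}

\subsection{Strong separation}

Let $\bS$ be the image of $H$ under an independent uniformly random injection $\Z_\ell\to[n]$. Our statistic is the weighted signed count
\begin{equation}\label{eq:T}
T=\sum_S\Pr(\bS=S)\,\psi_S,\qquad \psi_S=\rho^{-\ell}\prod_{e\in S}\frac{Y_e-q}{p-q}.
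\end{equation}
It lies in $\R[Y]_{m,w}$ and satisfies $\E_\cQ T=0$ and $\E_\cP T=1$. We work under the assumptions of Proposition~\ref{prop:upper}. In particular $\eps\le1$, so $p\ge2q$ by \eqref{eq:rough}.

\begin{lemma}\label{lem:pair}
Let $S,S'$ be possible values of $\bS$ with $y$ common vertices and $h$ common edges. Under both $\cP$ and $\cQ$,
\[
0\le\E[\psi_S\psi_{S'}]\le\rho^{-y}(C\eps/a)^h .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ab},
\begin{equation}\label{eq:eps}
\frac1p\max\Big\{1,\frac{q\rho^{-x}}p\Big\}=\frac1a\max\Big\{\frac ap,\frac{b^2}{p^2}\Big\}\le\frac\eps a .
\end{equation}
Under $\cQ$, the expectation vanishes unless $S=S'$. In that case it is positive and at most $\rho^{-2\ell}(4q/p^2)^m\le\rho^{-\ell}(4\eps/a)^m$.

Under $\cP$, condition on $U=V(S\cup S')\setminus Z$. For an edge of $S\triangle S'$, the conditional mean of $Y_e-q$ is $p-q$ if $e$ avoids $U$, and zero otherwise. For a common edge, the conditional mean of $(Y_e-q)^2$ is at most $p$ if $e$ avoids $U$, and at most $q$ otherwise. All these factors are nonnegative.

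A set $U$ contributes only if every edge meeting it is common. Then $U\subseteq V(S\cap S')$, which leaves at most $2^{rh}$ choices. Let $f\le h$ be the number of edges meeting $U$. Balancedness of $S$ gives $x(m-f)\le\ell-|U|$, that is, $|U|\le xf$. The probability of $U$ is at most $\rho^{2\ell-y-|U|}$, so its contribution is at most
\[
\rho^{-y-|U|}\,\frac{p^{h-f}q^f}{(p-q)^{2h}}\le\rho^{-y}\Big(\frac4p\Big)^h\Big(\frac{q\rho^{-x}}p\Big)^f\le\rho^{-y}\Big(\frac{4\eps}a\Big)^h,
\]
by \eqref{eq:eps}. Summing over $U$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
With the constant from Lemma~\ref{lem:pair}, define
\[
\Sigma=\sum_{J\subseteq\binom{[n]}r}\rho^{-|V(J)|}(C\eps/a)^{|J|}\Pr(J\subseteq\bS)^2 .
\]
The empty set contributes $1$. Only the terms $S=S'$ contribute to $\E_\cQ T^2$, so $\Var_\cQ T\le\Sigma-1$.

For $\cP$, let $\bS'$ be an independent copy of $\bS$. Apply Lemma~\ref{lem:pair}, sum over the value $J$ of $\bS\cap\bS'$, and enlarge each event $\{\bS\cap\bS'=J\}$ to $\{J\subseteq\bS,\ J\subseteq\bS'\}$. Given the latter event, the remaining vertex sets of $\bS$ and $\bS'$ are independent uniform subsets of $[n]\setminus V(J)$ of size $\ell-|V(J)|$. The size $X$ of their intersection satisfies
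\[
\E\rho^{-X}\le\sum_{i\ge0}\binom\ell i\Big(\frac\ell n\Big)^i\rho^{-i}\le\exp(\ell^2/k)=1+o(1).
\]
Hence $\E_\cP T^2\le(1+o(1))\Sigma$. It now suffices to prove
\begin{equation}\label{eq:goal}
\log\Sigma\le2(C_0\eps)^{\ell/s}+o(1).
\end{equation}

For $J$ of type $(v,h)$, we have $\Pr(J\subseteq\bS)\le(2/n)^v\emb(J)$. By Proposition~\ref{prop:family}(ii), each summand of $\Sigma$ is at most a product over the components of $J$, in which a component of type $(v,h)$ has weight
\[
(C\eps/a)^h\,\rho^{-v}n^{-2v}\,(\ell/s)^2\,s^{2v-2(r-1)h}.
\]
Thus $\log\Sigma$ is at most the total weight of the nonempty connected sets $J$ with $\Pr(J\subseteq\bS)>0$.

These sets have treewidth at most $w$, and $\min\{v,w\}\le s$. By Lemma~\ref{lem:count}, the number of them of type $(v,h)$ is at most $C^hn^vs^{(r-1)h-v+\chi}$, where $\chi=1$ if $v=(r-1)h+1$ and $\chi=0$ otherwise. Substituting the definition of $a$, their total weight is at most
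\begin{equation}\label{eq:type}
(C\eps)^h\,(\ell/s)^2\,s^\chi\,(s/k)^{v-xh}.
\end{equation}
Balancedness gives $v-xh\ge0$. There are three cases.
\begin{itemize}
\item If $\ell\le w_0$, then $s=\ell$ is bounded. So $h\ge1=\ell/s$, and \eqref{eq:type} is at most $(C\eps)^h$.
\item If $\ell>w_0$ and $v-xh\ge\min\{1,\kappa/2\}$, then \eqref{eq:type} is at most $(C\eps)^hn^{-c}$, since $\ell=n^{o(1)}$.
\item If $\ell>w_0$ and $v-xh<\min\{1,\kappa/2\}$, then $\chi=0$ because $x\le r-1$, and $h>\ell/s$ by Proposition~\ref{prop:family}(iii). So \eqref{eq:type} is at most $h^2(C\eps)^h$.
\end{itemize}
Each $h$ allows at most $rh$ values of $v$. For a sufficiently large $C_0$, we conclude that
\[
\log\Sigma\le\sum_{h\ge\ell/s}(C_0\eps)^h+n^{-c}\sum_{h\ge1}(C_0\eps)^h,
\]
which gives \eqref{eq:goal}.
\end{proof}

\section{Detection near the critical line}\label{sec:cons}

\subsection{The optimal degree}

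In this subsection $w=\infty$, so $s=\ell$ and
\begin{equation}\label{eq:explicit}
a=\ell^{-(r-1-x)}n^{-\gamma x},\qquad b^2=\ell^{-(r-1-x)}n^{-\beta+(1-2\gamma)x}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:easy}]
For constant $D$ there are finitely many admissible pairs. By \eqref{eq:explicit}, a fixed pair has $p/\max\{a,b\}\to\infty$ exactly when $\alpha<\gamma x$ and $2\alpha<\beta-(1-2\gamma)x$. This is \eqref{eq:interval}. If no pair with $m\le D$ satisfies it, then $p=O(p^*)$. Both directions now follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
For $p=n^{-\beta\gamma}$, equation \eqref{eq:explicit} gives
\[
G(\ell,m):=\min\Big\{\log\frac pa,\ 2\log\frac pb\Big\}=(r-1-x)\log\ell-\delta(x)\log n .
\]
Let $G_D$ be the maximum of $G$ over admissible pairs with $m\le D$. If $G_D\to\infty$, then $p/p^*\to\infty$. If $G_D\to-\infty$, then $p/p^*\to0$. If $G_D$ is bounded above, then $p=O(p^*)$. We apply Theorem~\ref{thm:main} in each case. Note that $c|x-\beta|\le\delta(x)\le|x-\beta|$.

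(a) For constant $D$, the quantity $G_D$ is bounded above. If $D\to\infty$, we may assume $D=n^{o(1)}$ and choose $\ell/m=\beta$ with $m\le D$ and $m\to\infty$. This pair is eventually admissible and has $G=\kappa\log\ell\to\infty$.

(b) Since $\beta$ is irrational, $D_\theta(n)\to\infty$. Rounding $\beta m$ to an integer shows that $D_\theta(n)\le\lceil\log n\rceil$. A pair attaining $D_{1-\eps}(n)$ therefore has $x\to\beta$ and is eventually admissible. It satisfies $G\ge(\eps\kappa-o(1))\log m\to\infty$.

Now consider any admissible pair with $m<D_{1+\eps}(n)$. Then $\delta(x)\log n>(1+\eps)\kappa\log m$. Using $\ell\le rm=O(\log n)$, we obtain, uniformly over these pairs,
\[
G\le\kappa\log(rm)+|x-\beta|\log\ell-\delta(x)\log n\le\kappa\log r-\Big(\frac\eps{1+\eps}-o(1)\Big)\delta(x)\log n .
\]
For any fixed $M$, the quantity $\delta(x)\log n$ exceeds $\kappa\log M$ when $m>M$, and it tends to infinity uniformly over $m\le M$ by irrationality. Hence its minimum over these pairs tends to infinity, and the maximum of $G$ tends to $-\infty$.

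(c) Let $N(y)$ be the smallest denominator of a fraction within distance $y$ of $\beta$. From \eqref{eq:Dtheta} and $D_\theta(n)\le\lceil\log n\rceil$, we have
\begin{equation}\label{eq:sandwich}
N\Big(\frac{C\theta\log\log n}{\log n}\Big)\le D_\theta(n)\le N\Big(\frac1{\log n}\Big).
\end{equation}
Both arguments are $(\log n)^{-1+o(1)}$, the ratios of their consecutive values tend to one, and $N$ is monotone. It thus suffices to find the lower and upper limits of $\log N(y)/\log(1/y)$ as $y\to0$. The lower limit is $1/\mu$ by the definition of $\mu$.

For the upper limit, let $\ell_j/m_j$ be the convergents of $\beta$. We use the standard facts
\[
\frac1{2m_jm_{j+1}}<\Big|\beta-\frac{\ell_j}{m_j}\Big|<\frac1{m_jm_{j+1}},\qquad\limsup_{j\to\infty}\frac{\log m_{j+1}}{\log m_j}=\mu-1 .
\]
If $1/(m_{j+1}m_{j+2})\le y<1/(m_jm_{j+1})$, then $N(y)\le m_{j+1}$. Conversely, take $y=1/(2m_jm_{j+1})$. A fraction $\ell/m$ within $y$ of $\beta$ differs from $\ell_j/m_j$, so $1/(mm_j)\le2/(m_jm_{j+1})$. This gives $N(y)\ge m_{j+1}/2$. The upper limit is therefore
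\[
\limsup_{j\to\infty}\frac{\log m_{j+1}}{\log(m_jm_{j+1})}=1-\frac1\mu .
\]

If the partial quotients are bounded, then $m_{j+1}=O(m_j)$, and the same estimates give $N(y)=\Theta(y^{-1/2})$. The lower bound on $D_\theta(n)$ follows from \eqref{eq:sandwich}. For the upper bound, take $y=\theta\kappa\log\log n/(3\log n)$. Then $\log N(y)\ge\frac13\log\log n$, so $m=N(y)$ satisfies the condition in \eqref{eq:Dtheta}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fib}]
Here $\delta(x)=|x-\beta|/3$. For positive integers $\ell,m$, consider
\[
\Phi=|\ell^2+\ell m-m^2|=m^2\,|x-\beta|\,(x+1/\beta).
\]
It is classical that $\Phi=1$ exactly when $(\ell,m)$ is a pair of consecutive Fibonacci numbers. If $2$ or $3$ divides $\Phi$, then it divides both $\ell$ and $m$, so its square divides $\Phi$. Hence $\Phi\ge4$ for all other pairs.

In \eqref{eq:Dtheta} only pairs with $x\to\beta$ matter, and $\beta+1/\beta=\sqrt5$. The condition there becomes
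\[
\log n\le(1+o(1))\,\theta\cdot3\sqrt5\,\kappa\,\frac{m^2\log m}\Phi .
\]
It holds for $(F_{j-1},F_j)$ when $\theta\ge1-\eps/2$. For $m<F_j$, its right-hand side is at most $(1+o(1))\,\theta\max\{\lambda_{j-1},\lambda_j/4\}$. Since $\lambda_j/\lambda_{j-1}\to\beta^{-2}<4$, the condition fails for all such $m$ when $\theta\le1+\eps/2$. Thus $D_{1-\eps/2}(n)=D_{1+\eps/2}(n)=F_j$, and Theorem~\ref{thm:critical}(b) applies.
\end{proof}

\subsection{A polynomial-time test}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix $s\le w$ and regard the formulas \eqref{eq:ab} as functions of a real variable $x$. Then $a$ is decreasing and $b$ is increasing. They are equal at
\[
x_s=\beta-\frac{\kappa\log s}{\log(n/s)},
\]
where their common value is $q\rho^{-x_s}=(1+o(1))\,s^{-\kappa(1-\gamma)}n^{-\beta\gamma}$. It follows that $p^*(D,w)\ge(1-o(1))p_w$. The lower bound now follows from Theorem~\ref{thm:main}.

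For the upper bound, take $m=\lceil\log n\rceil$ and $\ell=\lceil x_wm\rceil$. This pair is usable, with $s=w$ and $\ell/s\to\infty$. Since $|x-x_w|\le1/\log n$, we have $\max\{a,b\}\le C_1p_w$ for a constant $C_1$ independent of $w$. If $p\ge2C_0C_1p_w$, Proposition~\ref{prop:upper} shows that $T$ has variance $o(1)$ under both distributions.

It remains to approximate $T$, which we do by color coding \cite{AYZ,HS,MWXY}. Color $[n]$ independently and uniformly with $\ell$ colors. Let $I_S$ indicate that the vertices of $S$ have distinct colors, and let $\zeta=\E I_S=\ell!/\ell^\ell\ge\exp(-\ell)$. Consider
\[
T'=\zeta^{-1}\sum_S\Pr(\bS=S)\,I_S\,\psi_S .
\]
The hypergraph $H$ has at most $w^{rm}=n^{O(\log w)}$ outcomes, which we enumerate. For each, we need the sum of $\prod_{e\in H}(Y_{\varphi(e)}-q)$ over all maps $\varphi:\Z_\ell\to[n]$ that use each color once. Dynamic programming along the path decomposition computes this sum in $2^\ell n^{O(w)}$ operations. The state consists of the images of the current bag and the set of colors used so far. Since $\ell=O(\log n)$, computing $T'$ takes $n^{O(w)}$ operations.

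Let $\widehat T$ be the average of $T'$ over $R=\lceil n/\zeta\rceil=n^{O(1)}$ independent colorings. We have $\Cov(I_S,I_{S'})\le\zeta$, and $\E[\psi_S\psi_{S'}]\ge0$ by Lemma~\ref{lem:pair}. Hence, under either distribution,
\[
\E(\widehat T-T)^2=\frac1{R\zeta^2}\sum_{S,S'}\Pr(\bS=S)\Pr(\bS=S')\,\E[\psi_S\psi_{S'}]\Cov(I_S,I_{S'})\le\frac{\E T^2}{R\zeta}=O(1/n).
\]
By Chebyshev's inequality, the test that reports $\cP$ when $\widehat T>1/2$ errs with probability $o(1)$.
\end{proof}

\end{document}
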